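\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{\textbf{A Short Proof of the Convergence and Perturbation Resilience of General Dynamic String-Averaging}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In 2025 Barshad and Censor established the weak convergence, strong convergence and bounded perturbation resilience of the General Dynamic String-Averaging (GDSA) method for input operators which need not share a fixed point. Their proof combines the theory of coherent sequences of operators with separate theorems on Fej\'er monotone sequences and on inexact infinite products. We give a short proof which imports only the weak sequential compactness of balls in Hilbert space. Exact and perturbed iterates are treated together, and one expansion of a square shows that a weak cluster point is a solution, that it is unique, and when it is a strong limit. We also clarify the hypothesis for strong resilience. The original proof and ours both use strong convergence from every starting index, and a linear example shows that the index $0$ alone does not suffice.
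\end{abstract}

\section{Introduction}

String-averaging methods, which iterate convex combinations of compositions of given operators, originate with Censor, Elfving and Herman \cite{CEH}. Censor and Zaslavski \cite{CZ} let the strings and weights vary from step to step, for metric projections onto sets with a common point. Barshad and Censor \cite{GDSA} then introduced the General Dynamic String-Averaging (GDSA) method, whose relaxed firmly nonexpansive input operators may have no common fixed point. Their main result \cite[Theorem 4.8]{GDSA} gives weak convergence, a Fej\'er inequality, strong convergence under regularity assumptions, and bounded perturbation resilience. They apply it to superiorization in \cite{GDSA,Alt}, and treat the consistent case with infinitely many input operators in \cite{GMSA}.

The proof in \cite{GDSA} draws on a different theory for each kind of conclusion. For weak convergence, the iteration is rewritten in terms of cutters. Strong coherence is verified by the demiclosedness principle and an extension of a criterion of Barshad, Reich and Zalas \cite{BRZ}, and a theorem of Bauschke and Combettes \cite{BC} is invoked. Strong convergence uses a theorem on Fej\'er monotone sequences from \cite{BB}. Resilience uses two stability theorems of Butnariu, Reich and Zaslavski \cite{BuRZ}.

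The closest alternative we know of starts from Combettes and Yamada \cite[Proposition 3.4]{CY}, who allow summable errors from the outset. Their result rests on a summability lemma and on the weak and strong convergence theorems for quasi-Fej\'er sequences in \cite{Com}. One must still identify the weak cluster points, and supply a stability argument for strong resilience.

Here we prove the theorem, with the same parameter range and constants, without any of these results. For an exact or perturbed orbit $\{u^k\}$ we consider the function $\ell(z)=\lim_k\|u^k-z\|$ on the target set $C$. A single identity, \eqref{eq:key} below, shows that every weak cluster point $p$ belongs to $C$ and satisfies
\[
\ell(z)^2=\ell(p)^2+\|z-p\|^2\qquad(z\in C).
\]
Thus $p$ is the unique minimizer of $\ell$, which gives weak convergence. Both assertions about strong convergence reduce to $\inf_C\ell=0$, and each then takes one estimate. No Cauchy sequence is constructed, no series of residuals is summed, and neither the closedness nor the convexity of $C$ is used.

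The ingredients are classical, and the simplification lies in their arrangement. The identity is the one behind Opial's lemma and his proof of demiclosedness \cite{Opial}. The minimizer of $\ell$ is Edelstein's asymptotic center \cite{Ede}; see \cite{AB} for a recent account of its relation to weak limits. The use of bounded gaps goes back to Browder \cite{Bro} and also appears in \cite{GDSA}. Carrying the errors along follows \cite{Com,CY}, and the comparison with a restarted exact orbit is the idea of \cite{BuRZ}. Lemma \ref{lem:firm} is a case of the known calculus of averaged operators (see \cite{Ceg,CY} and \cite[Lemma 4.7]{GDSA}), which we prove directly.

Section \ref{sec:pre} collects the definitions. Subsection \ref{sub:set} describes the method, and Subsection \ref{sub:proof} contains the entire proof. Subsection \ref{sub:hyp}, on which the proof does not depend, examines a quantifier left implicit in the strong resilience assertion of \cite{GDSA}. Section \ref{sec:sup} records the consequence for superiorization, and Section \ref{sec:con} concludes.

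\section{Preliminaries}\label{sec:pre}

We work in a real Hilbert space $\HH$ and write $\NN=\{0,1,2,\dots\}$.
\begin{itemize}
\item $Id$ is the identity, and $\Fix S$ is the fixed point set of $S:\HH\to\HH$.
\item $S_\lambda:=Id+\lambda(S-Id)$ is the \emph{$\lambda$-relaxation} of $S$. For $\lambda>0$ it has the same fixed points as $S$.
\item $d(x,C):=\inf_{z\in C}\|x-z\|$.
\end{itemize}
Every bounded sequence in $\HH$ has a weakly convergent subsequence. Consequently, a bounded sequence converges weakly if all such subsequences have the same limit.

\begin{defn}
Let $\sigma\ge0$. An operator $S:\HH\to\HH$ is \emph{$\sigma$-firmly nonexpansive} ($\sigma$-FNE) if, for all $x,y\in\HH$, the vectors $a:=x-y$ and $b:=Sx-Sy$ satisfy
\begin{equation}\label{eq:fne}
\|b\|^2+\sigma\|a-b\|^2\le\|a\|^2.
\end{equation}
It is \emph{nonexpansive} if this holds with $\sigma=0$, and \emph{firmly nonexpansive} if it holds with $\sigma=1$, that is, if $\|b\|^2\le\langle a,b\rangle$.
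\end{defn}

The property persists when $\sigma$ is decreased. Expanding $\|b\|^2=\|a-(a-b)\|^2$ turns \eqref{eq:fne} into the equivalent inequality
\begin{equation}\label{eq:fne2}
(1+\sigma)\|a-b\|^2\le2\langle a,a-b\rangle.
\end{equation}

\begin{defn}[see {\cite[Section 3]{GDSA}}]
A nonexpansive operator $T$ with a fixed point is \emph{approximately shrinking} if $Tu^k-u^k\to0$ implies $d(u^k,\Fix T)\to0$ whenever $\{u^k\}$ is bounded. A family of sets $\{C_i\}_{i\in I}$ with intersection $C\ne\emptyset$ is \emph{boundedly regular} if $d(u^k,C)\to0$ whenever $\{u^k\}$ is bounded and $d(u^k,C_i)\to0$ for every $i\in I$.
\end{defn}

\begin{defn}[see {\cite[Definition 2.24]{GDSA}}]
A \emph{perturbed orbit} of an algorithm $x^{k+1}=R_kx^k$ is a sequence with $y^0\in\HH$ and
\[
y^{k+1}=R_k(y^k+\beta_kv^k)\qquad(k\in\NN),
\]
where $\beta_k>0$, $\sum_k\beta_k<\infty$ and $\{v^k\}$ is bounded. The algorithm is \emph{weakly (strongly) bounded perturbations resilient} with respect to a set $C$ if weak (strong) convergence of all its exact orbits to points of $C$ implies the same for all its perturbed orbits.
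\end{defn}

\section{Convergence and bounded perturbation resilience of the GDSA method}

\subsection{Setting and notation}\label{sub:set}

The setting is that of \cite[Section 4]{GDSA}. For $i=1,\dots,m$, let $U_i:\HH\to\HH$ be the $\alpha_i$-relaxation of a firmly nonexpansive operator, where $\alpha_i\in(0,2]$. Let $\{q_k\}$ be a bounded sequence of positive integers, and put
\[
\mathcal M:=\max_kq_k,\qquad
\rho:=\min\Big\{\frac1{\mathcal M}\min_{1\le i\le m}\frac{2-\alpha_i}{\alpha_i},\,1\Big\}.
\]
For each $k\in\NN$, let $\Omega_k$ be a nonempty set of \emph{strings} $t:\{1,\dots,q_k\}\to\{1,\dots,m\}$, with positive weights $\omega_k(t)$ that sum to $1$. The output operators are
\[
T_k:=\sum_{t\in\Omega_k}\omega_k(t)\,U_{t(q_k)}\cdots U_{t(1)}.
\]
Let $I$ be the set of operators that occur infinitely often in $\{T_k\}$, and let
\[
C:=\bigcap_{T\in I}\Fix T.
\]

\begin{defn}
The sequence $\{T_k\}$ is \emph{$\limsup$-admissible} if every $T_k$ belongs to $I$ and every $T\in I$ has a positive integer $M_T$ such that $T\in\{T_k,\dots,T_{k+M_T-1}\}$ for all $k\in\NN$.
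\end{defn}

The set $I$ may be infinite, and the numbers $M_T$ may be unbounded.

\begin{alg}[The GDSA algorithm]\label{alg}
Choose $x^0\in\HH$, $\varepsilon>0$ and numbers $\lambda_k\in[\varepsilon,1+\rho-\varepsilon]$, and iterate
\[
x^{k+1}:=R_kx^k,\qquad\text{where }R_k:=Id+\lambda_k(T_k-Id).
\]
\end{alg}

We write $c:=\varepsilon/(1+\rho-\varepsilon)>0$.

\subsection{The main theorem and its proof}\label{sub:proof}

Two lemmata precede the theorem. The first concerns a single step.

\begin{lem}\label{lem:firm}
Each $T_k$ is $\rho$-FNE and each $R_k$ is $c$-FNE. In particular, both are nonexpansive.
\end{lem}

\begin{proof}
Relaxing an operator by $\lambda$ multiplies $a-b$ by $\lambda$, and so divides the constant $1+\sigma$ in \eqref{eq:fne2} by $\lambda$. Hence $U_i$ is $(2/\alpha_i-1)$-FNE, and therefore $\mathcal M\rho$-FNE.

Apply a string of length $q\le\mathcal M$ to two points $x,y$, and let $a_j$ be the difference of their images after $j$ factors, so that $a_0=x-y$. Summing \eqref{eq:fne} along the string and using the Cauchy--Schwarz inequality, we get
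\[
\|a_0\|^2-\|a_q\|^2\ge\mathcal M\rho\sum_{j=1}^q\|a_{j-1}-a_j\|^2\ge\rho\|a_0-a_q\|^2.
\]
Thus every string operator is $\rho$-FNE. So is $T_k$, because the left-hand side of \eqref{eq:fne} is convex in $b$. Finally, the relaxation $R_k$ has the constant $(1+\rho)/\lambda_k-1\ge c$.
\end{proof}

Call a sequence $\{u^k\}\subset\HH$ an \emph{inexact orbit} if the sums
\[
\tau_n:=\sum_{j\ge n}\|u^{j+1}-R_ju^j\|
\]
are finite, in which case $\tau_n\to0$. Since $R_j$ is nonexpansive, step $j$ increases the distance to an exact orbit by at most $\|u^{j+1}-R_ju^j\|$. Therefore
\begin{equation}\label{eq:comp}
\|u^{k+1}-R_k\cdots R_nw\|\le\|u^n-w\|+\tau_n\qquad(w\in\HH,\ k\ge n).
\end{equation}

\begin{lem}\label{lem:orbit}
Suppose that $\{T_k\}$ is $\limsup$-admissible and $C\ne\emptyset$. Every inexact orbit $\{u^k\}$ has the following properties.
\begin{enumerate}
\item For $z\in C$, the limit $\ell(z):=\lim_k\|u^k-z\|$ exists, and $\ell(z)\le\|u^n-z\|+\tau_n$ for all $n$. In particular, $\{u^k\}$ is bounded.
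\item $Tu^k-u^k\to0$ for every $T\in I$.
\item $\{u^k\}$ converges weakly to a point of $C$, and it converges strongly if $\inf_C\ell=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Every $R_k$ fixes $z$, because $T_k\in I$. So \eqref{eq:comp} with $w=z$ gives $\limsup_k\|u^k-z\|\le\|u^n-z\|+\tau_n$. Taking the lower limit in $n$ shows that $\ell(z)$ exists.

(ii) Fix $z\in C$. Since $u^{k+1}-R_ku^k\to0$, we also have $\|R_ku^k-z\|\to\ell(z)$. By Lemma \ref{lem:firm},
\begin{equation}\label{eq:fejer}
c\|R_ku^k-u^k\|^2\le\|u^k-z\|^2-\|R_ku^k-z\|^2\longrightarrow0.
\end{equation}
Hence $u^{k+1}-u^k\to0$ and, as $\lambda_k\ge\varepsilon$, also $T_ku^k-u^k\to0$. Given $T\in I$, choose $j=j(k)$ with $k\le j<k+M_T$ and $T_j=T$. Then $u^j-u^k\to0$, and the nonexpansiveness of $T$ gives
\[
\|Tu^k-u^k\|\le2\|u^j-u^k\|+\|T_ju^j-u^j\|\longrightarrow0.
\]

(iii) Let a subsequence of $\{u^k\}$ converge weakly to $p$. Along it, for every $w\in\HH$,
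\begin{equation}\label{eq:key}
\|u^k-w\|^2-\|u^k-p\|^2=\|p-w\|^2+2\langle u^k-p,p-w\rangle\longrightarrow\|p-w\|^2.
\end{equation}
First take $w=Tp$ with $T\in I$. Since $\|u^k-Tp\|\le\|u^k-Tu^k\|+\|u^k-p\|$, part (ii) and boundedness show that the limit in \eqref{eq:key} is at most $0$. Thus $Tp=p$, and so $p\in C$. Now take $w=z\in C$, to obtain
\[
\ell(z)^2=\ell(p)^2+\|p-z\|^2.
\]
Hence $p$ is the unique minimizer of $\ell$ on $C$. It does not depend on the subsequence, so $\{u^k\}$ converges weakly to $p$. Moreover, $\lim_k\|u^k-p\|=\ell(p)=\inf_C\ell$.
\end{proof}

We can now prove \cite[Theorem 4.8]{GDSA}. In (iv), its hypothesis on strong convergence is written out in the form in which \cite{GDSA} uses it; see Remark \ref{rem:hyp}.

\begin{thm}\label{main}
Suppose that $\{T_k\}$ is $\limsup$-admissible and $C\ne\emptyset$, and let $\{x^k\}$ be generated by Algorithm \ref{alg}.
\begin{enumerate}
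\item $\{x^k\}$ converges weakly to a point of $C$.
\item For all $z\in C$ and $k\in\NN$,
\[
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\frac{\varepsilon}{1+\rho-\varepsilon}\|x^{k+1}-x^k\|^2,
\]
and $\|x^{k+1}-x^k\|\to0$.
\item If every $T\in I$ is approximately shrinking and $\{\Fix T\}_{T\in I}$ is boundedly regular, then $\{x^k\}$, and indeed every inexact orbit, converges strongly to a point of $C$.
\item Every perturbed orbit converges weakly to a point of $C$. It converges strongly if the convergence in \textup{(i)} is strong wherever the algorithm is started, that is, if
\begin{equation}\label{eq:S}
\{R_k\cdots R_nw\}_{k\ge n}\text{ converges strongly for all }w\in\HH\text{ and }n\in\NN.
\end{equation}
Thus the algorithm is weakly, and under \eqref{eq:S} strongly, bounded perturbations resilient with respect to $C$.
\end{enumerate}
\end{thm}

\begin{proof}
(i), (ii) These are Lemma \ref{lem:orbit}(iii) and \eqref{eq:fejer} for $u^k=x^k$.

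(iii) Let $\{u^k\}$ be an inexact orbit. By Lemma \ref{lem:orbit}(i),(ii) and approximate shrinking, $d(u^n,\Fix T)\to0$ for every $T\in I$. By bounded regularity, $d(u^n,C)\to0$. Hence
\[
\inf_C\ell\le d(u^n,C)+\tau_n\longrightarrow0,
\]
and Lemma \ref{lem:orbit}(iii) applies.

(iv) A perturbed orbit $\{y^k\}$ satisfies $\|y^{k+1}-R_ky^k\|\le\beta_k\|v^k\|$. It is therefore an inexact orbit, and it converges weakly to a point of $C$. Assume \eqref{eq:S}, and let $z^n$ be the strong limit of
\[
y^0,\ \dots,\ y^n,\ R_ny^n,\ R_{n+1}R_ny^n,\ \dots
\]
This sequence is also an inexact orbit, so $z^n\in C$. Applying \eqref{eq:comp} to $\{y^k\}$ with $w=y^n$, we get
\[
\inf_C\ell\le\ell(z^n)\le\tau_n\longrightarrow0,
\]
and Lemma \ref{lem:orbit}(iii) applies again.
\end{proof}

\subsection{The hypothesis for strong resilience}\label{sub:hyp}

\begin{rem}\label{rem:hyp}
In \cite[Theorem 4.8(iv)]{GDSA} the convergence in (i) is assumed to be strong, with no quantifiers stated. There are three natural ways to supply them.
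\begin{enumerate}
\item[(a)] \emph{All starting points and all starting indices.} This is \eqref{eq:S}. It is what the proof in \cite{GDSA} uses, since it is the hypothesis of the stability theorem invoked there \cite[Theorem 2.33]{GDSA}. It holds under the assumptions of Theorem \ref{main}(iii), and whenever $\dim\HH<\infty$.

\item[(b)] \emph{All choices of $x^0$, $\varepsilon$ and $\{\lambda_k\}$ allowed in Algorithm \ref{alg}.} This implies \eqref{eq:S}, so it is covered too. Indeed, given $n$ and $w$, replace $\lambda_0,\dots,\lambda_{n-1}$ by $1/3$ and $\varepsilon$ by $\min\{\varepsilon,1/3\}$. Each operator $\frac23Id+\frac13T_j$ is onto, because for every $h\in\HH$ the contraction $x\mapsto\frac32h-\frac12T_jx$ has a fixed point. Hence some $x^0$ leads to $x^n=w$.

\item[(c)] \emph{The given $\{\lambda_k\}$ and the starting index $0$ only.} Under this reading the assertion is false, even if strong convergence is assumed for every $x^0$, as the next example shows.
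\end{enumerate}
\end{rem}

The example moves a vector slowly along an orthonormal sequence, a device familiar from Hundal \cite{Hun} and from Kopeck\'a and Paszkiewicz \cite{KP}. We arrange that only one direction survives this process and that the first three steps remove it.

\begin{example}\label{ex}
There is an instance of Algorithm \ref{alg}, with six linear input operators, a $\limsup$-admissible sequence $\{T_k\}$ and $C=\{0\}$, in which $x^k\to0$ strongly for every $x^0$, while some perturbed orbit does not converge strongly.

\smallskip\noindent\emph{The operators.}
Let $e_0,e_1,\dots$ be the standard basis of $\HH=\ell_2$, and put
\[
\Pi_j:=\operatorname{span}\{e_j,e_{j+1}\},\qquad\theta_j:=2^{-j}\pi/4,\qquad r_j:=\exp(-4^{-j}).
\]
Rotations of $\Pi_j$ turn $e_j$ towards $e_{j+1}$, and congruences are modulo $2$. For $s\in\{0,1\}$, let the linear operator $A_s$ act on each $\Pi_j$ with $j\equiv s$ as $r_j$ times the rotation by $\theta_j$, and let $A_1e_0:=0$. Let $D_s$ be the diagonal operator which multiplies $e_j$ by $r_j$ if $j\equiv s$, and by $1$ otherwise. Since $r_j\le1-4^{-j}/2\le\cos\theta_j$, each of the six operators $A_s,A_s^*,D_s$ satisfies $\|Ux\|^2\le\langle Ux,x\rangle$, and so is firmly nonexpansive. Each of the two products
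\[
W_s:=\big(D_{1-s}^{34}D_sA_{1-s}^*A_{1-s}\big)A_s^*A_s^2
\]
has $40$ factors and contains all six operators. The operator in parentheses is diagonal. For $j\ge1$ with $j\equiv s$, it multiplies $e_j$ by $r_jr_{j-1}^2=r_j^9$ and $e_{j+1}$ by $r_{j+1}^{36}=r_j^9$. Hence $W_s$ acts on such a plane $\Pi_j$ as $r_j^{12}$ times the rotation by $\theta_j$. Also, $W_1e_0=0$ and $W_0\Pi_0\subset\mathbb Re_1$.

Put $S_0:=A_0^2A_1$, and $S_j:=W_s^{2^{j+1}}$ for $j\ge1$, where $s\equiv j$. For $i,j\ge1$ with $i\equiv j$,
\begin{equation}\label{eq:rot}
S_j\text{ acts on }\Pi_i\text{ as }\exp(-24\cdot2^{j-2i})\text{ times the rotation by }2^{j-i}\pi/2.
\end{equation}
Let $T_0,T_1,\dots$ list the individual factors of $S_0,S_1,\dots$ in the order in which they are applied. Take $q_k=\alpha_i=\rho=\varepsilon=\lambda_k=1$, so that $R_k=T_k$. This sequence is $\limsup$-admissible, and $C=\Fix A_0=\{0\}$.

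\smallskip\noindent\emph{A perturbed orbit.}
Take $y^0=0$, $\beta_k=2^{3-k}$, $v^3=e_1$ and $v^k=0$ for $k\ne3$. By \eqref{eq:rot}, $\{y^k\}$ has the subsequence $S_j\cdots S_1e_1=\mu_je_{j+1}$, where $\mu_j\ge\exp(-24)$. So it does not converge strongly.

\smallskip\noindent\emph{The exact orbits.}
The seminorms $g_j(x):=\lim_k\|S_k\cdots S_jx\|$ satisfy $g_j(x)=g_{j+1}(S_jx)\le\|x\|$. Since $\|x^k\|$ is nonincreasing, it suffices to show that $g_0=0$. The range of $A_1$ is orthogonal to $e_0$, and $A_0^2$ turns $\Pi_0$ through a right angle, so the range of $S_0$ is orthogonal to $e_1$. As $g_1(e_0)=0$, it remains to show that the numbers
\[
\gamma_d:=\sup_{j\ge1}g_j(e_{j+d})\le1\qquad(d\ge1)
\]
vanish. By \eqref{eq:rot}, $S_je_{j+1}\in\mathbb Re_j$. Every $S_k$ with $k>j$ maps this line into itself, because the relevant angle in \eqref{eq:rot} is a multiple of $2\pi$ or, for $j=1$ and even $k$, because $W_0e_1\in\mathbb Re_1$. Moreover, $\|S_ke_j\|\le r_j<1$, since the first factor applied is $A_0$ or $A_1$. Thus $\gamma_1=0$. For $d\ge2$, expanding $S_je_{j+d}$ by \eqref{eq:rot} and applying $g_{j+1}$ gives
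\[
\gamma_d\le\gamma_{d-1}+\sin(2^{-d}\pi/2)\,\gamma_d\quad(d\text{ even}),\qquad
\gamma_d\le\gamma_{d-2}+\gamma_{d-1}\quad(d\text{ odd}).
\]
By induction, $\gamma_d=0$ for all $d\ge1$, as required.
\end{example}

\section{Application to the Superiorization Methodology}\label{sec:sup}

The superiorized GDSA algorithm \cite[Algorithm 5.1]{GDSA} has the form
\begin{equation}\label{eq:sup}
y^{k+1}=R_k\Big(y^k+\sum_{n=1}^{N_k}\beta_{k,n}v^{k,n}\Big),\qquad
\beta_{k,n}>0,\quad\sum_{k,n}\beta_{k,n}<\infty,\quad\|v^{k,n}\|\le1,
\end{equation}
where each $v^{k,n}$ is zero or a normalized negative subgradient of an objective function. Its convergence \cite[Corollary 5.2]{GDSA} follows at once and is not affected by Example \ref{ex}.

\begin{cor}
Under the assumptions of Theorem \ref{main}, every sequence satisfying \eqref{eq:sup} converges weakly to a point of $C$. Under the further assumptions of Theorem \ref{main}\textup{(iii)}, it converges strongly.
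\end{cor}

\begin{proof}
By Lemma \ref{lem:firm}, $\|y^{k+1}-R_ky^k\|\le\sum_n\beta_{k,n}$, so $\{y^k\}$ is an inexact orbit. Apply Lemma \ref{lem:orbit}(iii) and Theorem \ref{main}(iii).
\end{proof}

\section{Conclusion}\label{sec:con}

All four assertions of the Barshad--Censor theorem follow from the one-step estimate of Lemma \ref{lem:firm}, the comparison \eqref{eq:comp} and the identity \eqref{eq:key}. The strings enter only through the first of these, so the proof applies unchanged to any $\limsup$-admissible sequence of $\rho$-FNE operators with a common fixed point. Example \ref{ex} shows that strong convergence from the index $0$ alone does not imply strong resilience, even for linear operators.

\end{document}
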